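# The Price of Asynchrony in Strongly Convex Stochastic Optimization: Near-Optimal Error for Every Wake-Up Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that minimize a sum of smooth, strongly convex functions on $\mathbb R^d$ over a directed network with delays and message losses. An agent obtains one noisy gradient each time it wakes up. The error bound of Robust Asynchronous Stochastic Gradient-Push exceeds the synchronous one by a factor $L_u$, the longest gap between wake-ups. We ask what factor a given wake-up schedule actually forces. The answer depends on the order of the wake-ups and on the dimension. For every schedule, a simple recursion produces a number $\Gamma$ such that the optimal factor lies between $\Gamma/(1+\ln\Gamma)$ and $\Gamma$, up to constants. The upper bound is attained by a distributed method that does not know the schedule, and the lower bound holds for centralized methods that do. If every agent is awake half of the time, the worst-case factor is of order exactly $L_u^{d/(d+2)}$.

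## 1. Introduction

Devices that learn a model together are rarely active at the same times. A sensor may run at full speed by day and only occasionally at night, while its neighbor does the opposite. This paper studies the statistical cost of such behavior for the problem

$$\min_{\mathbf z\in\mathbb R^d}F(\mathbf z):=\sum_{i=1}^n f_i(\mathbf z),$$

where only agent $i$ can sample the gradient of $f_i$, and only while it is awake.

Suppose that each $f_i$ is $\mu$-strongly convex with Lipschitz gradient, and that the noise is bounded with variance at most $\sigma^2$. Spiridonoff, Olshevsky and Paschalidis (2020, Theorem 15) proved that their Robust Asynchronous Stochastic Gradient-Push (RASGP) satisfies

$$\mathbb E\|\mathbf z_i(k)-\mathbf z^*\|^2\le \frac{L_u\,s^2}{k}+O(k^{-1.5}),\qquad s^2:=\frac{\sigma^2}{n\mu^2}, \tag{1}$$

when every agent wakes up at least once in $L_u$ time slots. The graph, the delays and the losses all disappear from the leading term. Asynchrony is the one imperfection that remains.

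The factor $L_u$ is to be expected if the agents collect only $k/L_u$ gradients each. But suppose that every agent is awake in half of the first $k$ slots. The network then has essentially as many gradients of each $f_i$ as a synchronous one. Can the factor $L_u$ be removed? More generally, which quantity should replace it for a given schedule?

### 1.1 Literature review

Push-sum is due to Kempe et al. (2003). Nedić and Olshevsky (2016) combined it with stochastic gradients, and Hadjicostis et al. (2016) made it robust to losses through running sums. Assran and Rabbat (2021) study an asynchronous version of gradient-push. For synchronous distributed stochastic gradient descent, Pu et al. (2022) determine how long it takes for the network-independent term to dominate.

Optimal methods for agents with different constant speeds were given by Tyurin and Richtárik (2023). For strongly convex problems in that model, the leading term is governed by the numbers of gradients that the agents collect; see Tyurin (2026). Tyurin (2025) allows arbitrary time-varying speeds and finds the optimal dimension-free time complexity for nonconvex problems, along with upper bounds for convex ones. Eichner et al. (2019) show that block-cyclic availability slows down convex optimization, using instances whose dimension grows with the number of queries. These results do not determine the factor in (1) for a problem of fixed dimension.

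Technically, the closest work is that of Duchi, Ruan and Yun (2018). They minimize a single function using $M$ non-adaptive rounds of $T$ queries. For smooth, strongly convex functions they obtain the rate $T^{-1+(d/(d+2))^M}$, up to subpolynomial factors in $T$. The exponent $d/(d+2)$, its iteration, and the use of nested regions in a lower bound thus already appear there. Our methods are fully adaptive, and a general schedule has no rounds. Moreover, the effect we study lies entirely in the coefficient of $1/k$, so our bounds cannot lose any factor that grows with $k$.

We also use several familiar ideas. These are geometrically growing batches (Friedlander and Schmidt, 2012), local averaging for Lipschitz regression (Stone, 1980), regression on stored observations during optimization (Moore and Schneider, 1995), and splitting a chain of secrets among agents (Arjevani and Shamir, 2015; Tyurin, 2025).

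### 1.2 Our contribution

Let $\tau_i(t)=1$ if agent $i$ wakes up in slot $t$, and $\tau_i(t)=0$ otherwise. Put $p:=1+d/2$. We define the *effective sample size* $N(k)$ of the schedule $\tau$ recursively by

$$N(k)^p=1+p\,\min_{1\le i\le n}\sum_{t<k}\tau_i(t)\,N(t)^{p-1}, \tag{2}$$

and set $\Gamma(k):=(k+1)/N(k)$. Our main result is that, for every schedule and all large $k$, the minimax error satisfies

$$c\,\frac{\Gamma(k)}{1+\ln\Gamma(k)}\cdot\frac{s^2}{k}\;\le\;\mathrm{Err}(k,\tau)\;\le\;C\,\Gamma(k)\cdot\frac{s^2}{k}. \tag{3}$$

The upper bound (Theorem 3) is attained in the network model of (1) by a method that we call *Look-Ahead Gradient-Push* (LAGP). The constant $C$ depends only on $d$ and the condition number, so network independence and linear speed-up are preserved. The lower bound (Theorem 8) applies to all randomized centralized methods. Its constant may also depend on $n$, but does not when the agents form a bounded number of comparable teams with common wake-up times. For fixed $d$ we always have $\Gamma(k)=O(L_u)$.

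For two natural families of schedules we remove the logarithm. Let $\gamma:=d/(d+2)$.

- If every agent is awake half of the time, the worst-case error is of order $L_u^{\gamma}s^2/k$ (Theorem 12). The factor $L_u$ can therefore be reduced, to $L_u^{1/3}$ in dimension one, but it cannot be removed.
- If two teams alternate in a fixed number $R$ of shifts, the error is of order $L_u^{\gamma^{R-1}}s^2/k$. To reach the synchronous error, $\Theta(\ln\ln L_u)$ shifts are necessary and sufficient (Theorem 13). The error of RASGP on these schedules remains of order $L_us^2/k$.

### 1.3 Organization of this paper

Section 1.4 specifies the model. Section 2 explains the recursion (2) and records its basic properties. Section 3 presents LAGP and proves the upper bound, and Section 4 proves the lower bound. Section 5 treats the two families of schedules, and Section 6 concludes.

### 1.4 Notations and definitions

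There are $n\ge2$ agents. Time is divided into slots $t=0,1,\dots$, and the agents know the slot index. An awake agent makes one gradient query, broadcasts one message, and processes messages sent in earlier slots.

**Assumption 1.**

(a) The communication graph is fixed, directed and strongly connected, with no self-loops. Each agent knows its out-degree.

(b) Each agent wakes up at least once in any $L_u$ consecutive slots.

(c) Messages on a link arrive in order, with delay at most $L_{\rm del}$. At most $L_f$ consecutive messages are lost.

(d) The wake-ups, delays and losses are fixed in advance, but are not revealed to the agents.

Put $L_s:=L_u(L_f+2)+L_{\rm del}-1$. A value that an agent keeps broadcasting reaches each of its out-neighbors within $L_s$ slots.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i(\mathbf 0)\|\le G$. A query of agent $i$ at $\mathbf z$ in slot $t$ returns $\nabla f_i(\mathbf z)+\boldsymbol\varepsilon_i(t)$. The noise vectors are independent, with mean zero and $\mathbb E\|\boldsymbol\varepsilon_i(t)\|^2\le\sigma^2$.

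Here $L>\mu>0$ and $G,\sigma>0$, and we write $\kappa:=L/\mu$. An *instance* is a choice of functions and noise laws satisfying Assumption 2. Our lower bounds use noise bounded by $\sigma$, so all results also hold if bounded noise is required. The minimizer $\mathbf z^*$ lies in the ball $\mathcal B:=\{\|\mathbf z\|\le G/\mu\}$, and $\Pi$ denotes projection onto $\mathcal B$.

A *centralized method* knows $\tau$ and $k$, and may be randomized. It chooses the queries of the awake agents in each slot $t<k$ using all earlier answers, and then outputs $\hat{\mathbf z}(k)$. Such a method can simulate any distributed one. We define

$$\mathrm{Err}(k,\tau):=\inf_{\text{centralized methods}}\ \sup_{\text{instances}}\ \mathbb E\|\hat{\mathbf z}(k)-\mathbf z^*\|^2 .$$

The letters $c,C$ denote positive constants that depend only on $d$ and $\kappa$, unless stated otherwise. "For large $k$" means beyond a threshold that may depend on all numerical parameters, but not on the instance, the schedule, or the pattern of delays and losses. "Uniformly" has the same meaning. Note that $p-1=d/2$ and $\gamma=1-1/p$.

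## 2. The effective sample size

We first give the intuition behind (2). Suppose that at time $t$ the minimizer is known to within a distance of order $N(t)^{-1/2}$. An agent that is ahead of the others cannot tell where in this ball its gradient will eventually be needed, so it must spread its queries over the ball. Each query then adds about $N(t)^{d/2}$ to its sampling density near $\mathbf z^*$.

The accumulated density of agent $i$ is therefore proportional to

$$D_i(k):=1+p\sum_{t<k}\tau_i(t)N(t)^{p-1}.$$

From samples of density $D$, a Lipschitz map can be estimated with squared error of order $D^{-2/(d+2)}=D^{-1/p}$. The least informed agent limits the network, which suggests $N(k)^p=\min_iD_i(k)$. This is (2).

**Lemma 1.** Let $c_0:=(1+p)^{1/p}-1\in(0,1)$.

(a) $N(0)=1$ and $N(t)\le N(t+1)\le N(t)+1$.

(b) If every agent wakes up at least $T$ times in $[t,t')$, then $N(t')\ge N(t)+c_0\min\{T,N(t)\}$.

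(c) $N(t)\ge c_0(t+1)/L_u$. Hence $1\le\Gamma(t)\le L_u/c_0$.

**Proof.** Each $D_i$ is nondecreasing, and

$$D_i(t+1)\le D_i(t)+pD_i(t)^{1-1/p}\le\big(D_i(t)^{1/p}+1\big)^p.$$

This gives (a). For (b), let $x:=\min\{1,T/N(t)\}$. Then $N(t')^p\ge N(t)^p(1+px)$, and $(1+px)^{1/p}\ge1+c_0x$ on $[0,1]$ by concavity. Applying (b) with $T=1$ gives $N(t)\ge1+c_0\lfloor t/L_u\rfloor$, which together with (a) implies (c). ∎

## 3. Look-Ahead Gradient-Push (LAGP)

In this section we construct a distributed method whose error is of order $s^2/N(k)$. It uses the Robust Asynchronous Push-Sum algorithm (RAPS), applied coordinatewise, through the following result only.

**Theorem 2** (Spiridonoff et al., 2020, Theorem 6). Under Assumption 1, there are $\delta<\infty$ and $\lambda\in(0,1)$, depending only on $n$ and $L_s$, with the following property. If RAPS starts from scalars $x_1,\dots,x_n$, then after $T$ slots every agent's estimate is within $\delta\lambda^T\sum_j|x_j|$ of their average.

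LAGP is gradient descent with growing batches, in which an agent that has finished its current batch starts on future ones. The future iterates are not yet known, so the agent queries random points around the current iterate. When a batch is needed, the agent averages the answers at the points that turned out to be closest. The random points have a heavy-tailed distribution, which lets the method recover from an unusually poor iterate without paying a logarithmic factor.

Define

$$K_m:=\Big(1+\frac1{2\kappa}\Big)^m,\qquad r_m:=\frac{s}{\sqrt{K_m}},\qquad \Delta_m:=(m+1)^2+nL_s .$$

The method runs in stages $l=0,1,\dots$. During stage $l$ all agents hold the same iterate $\mathbf w_l$, and time is divided into frames of $\Delta_l$ slots.

---

**Algorithm 1: Look-Ahead Gradient-Push**

Set $\mathbf w_0=\mathbf 0$. Every agent opens its batch $0$.

*At each wake-up in stage $l$, an agent whose open batch is $m$ does the following.*

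1. Draw a fresh $\boldsymbol\zeta$ with density proportional to $(1+\|\boldsymbol\zeta\|)^{-(d+1)}$, and query at $\Pi(\mathbf w_l+r_l\boldsymbol\zeta)$.
2. Store the point and the answer in batch $m$, with weight $K_l^{p-1}$.
3. If the total weight of batch $m$ is at least $K_m^p$, close it and open batch $m+1$.

*In each frame of stage $l$, agent $i$ does the following. It is called ready if it closed batch $l$ before the frame began.*

4. If ready, sort the points of batch $l$ by their distances $\rho_1\le\rho_2\le\cdots$ to $\mathbf w_l$, breaking ties by time. Take the smallest $\nu\ge1$ that minimizes $\rho_\nu^2+s^2/\nu$, and let $\hat{\mathbf g}_i$ be the unweighted mean of the first $\nu$ answers. If not ready, set $\hat{\mathbf g}_i=\mathbf 0$.
5. Run a new copy of RAPS on the vectors $\hat{\mathbf g}_i$ for $(l+1)^2$ slots, obtaining $\tilde{\mathbf g}_i$.
6. Propose $\Pi(\mathbf w_l-\tilde{\mathbf g}_i/L)$ if ready, and $\infty$ otherwise. For $nL_s$ slots, keep broadcasting the lexicographically largest proposal seen.
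7. If the largest proposal is finite, call it $\mathbf w_{l+1}$ and begin stage $l+1$. Otherwise the frame *fails* and stage $l$ continues.

---

Messages from earlier frames are ignored. An agent that is asleep when a computation is due performs it first thing at its next wake-up. Step 6 always ends in exact agreement, so all agents are in the same stage $l(t)$ in slot $t$. Their estimate is $\mathbf z_i(t):=\mathbf w_{l(t)}$.

**Theorem 3.** Under Assumptions 1 and 2, for large $k$ and every agent $i$, LAGP satisfies

$$\mathbb E\|\mathbf z_i(k)-\mathbf z^*\|^2\le C\,\frac{\sigma^2}{n\mu^2N(k)},$$

where $C$ depends only on $d$ and $\kappa$.

**Remark 4.** LAGP uses the constants $n,\mu,L,G,\sigma,L_s$, but it never computes $N(k)$. Its messages contain $O(d)$ numbers. Unlike RASGP, it stores samples until they are used.

The proof rests on three observations about the algorithm.

First, the stage boundaries and the assignment of wake-ups to batches depend only on the schedule. In particular, they are deterministic.

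Second, stage $l$ begins only after all batches with index below $l$ are closed. Hence every query in batch $m$ is made in a stage $l\le m$.

Third, stage $l$ lasts at most $L_u\lceil K_l\rceil+2\Delta_l$ slots, so $l(t)\to\infty$ uniformly. No query in batch $m$ is made before slot $m$. Consequently there is a fixed sequence $\underline l(m)\to\infty$ such that all queries in batch $m$ are made in stages between $\underline l(m)$ and $m$.

Our first lemma shows that the stages keep pace with the effective sample size.

**Lemma 5.** For large $k$, we have $N(k)\le CK_{l(k)}$.

**Proof.** Let $S_i(t):=\sum_{t'<t}\tau_i(t')K_{l(t')}^{p-1}$ be the weight collected by agent $i$ before slot $t$. By the second observation, batch $m$ has weight at most $K_m^p+K_m^{p-1}\le2K_m^p$.

Fix $t$ and let $l=l(t)$. Let $\bar t$ be the start of the last failing frame that begins no later than $t$, with $\bar t=0$ if there is none. At time $\bar t$ some agent $i$ has not closed batch $l(\bar t)\le l$, so

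$$S_i(\bar t)\le\sum_{m\le l}2K_m^p\le CK_l^p.$$

The frames that begin in $(\bar t,t]$ all succeed, so they belong to distinct stages. Thus $t-\bar t\le(l+2)\Delta_l$, which is at most $K_l$ for large $t$. Each of these slots adds weight at most $K_l^{p-1}$. Hence there are a constant $C_1$ and a threshold $t_0$ such that

$$\min_iS_i(t)\le C_1K_{l(t)}^p\qquad\text{for }t\ge t_0. \tag{4}$$

We now compare (4) with (2). Put $B:=t_0+1+pC_1$. We claim that $N(t)\le BK_{l(t)}$ for all $t$. For $t<t_0$ this follows from Lemma 1(a). For $t\ge t_0$, induction and (4) give

$$N(t)^p\le1+pB^{p-1}C_1K_{l(t)}^p\le B^pK_{l(t)}^p .$$

Let $\xi(t_1)\le B$ be the supremum of $N(t)/K_{l(t)}$ over all $t\ge t_1$ and all schedules. Splitting the sum in (2) at $t_1$, we obtain for $t\ge\max\{t_0,t_1\}$

$$N(t)^p\le1+p\,t_1^p+pC_1\,\xi(t_1)^{p-1}K_{l(t)}^p .$$

Divide by $K_{l(t)}^p$, let $t\to\infty$, and then let $t_1\to\infty$. The limit $\xi_\infty$ of $\xi(t_1)$ satisfies $\xi_\infty^p\le pC_1\xi_\infty^{p-1}$. Hence $\xi_\infty\le pC_1$, which proves the lemma. ∎

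We next bound the quality of a batch. Let $\mathcal F_m$ be the $\sigma$-field generated by the vectors $\boldsymbol\zeta$ and the noise of all queries in batches $0,\dots,m-1$. By induction, $\mathbf w_0,\dots,\mathbf w_m$ are $\mathcal F_m$-measurable. The vectors $\boldsymbol\zeta$ and the noise of batch $m$ are independent of $\mathcal F_m$.

Suppose that the $j$th query in batch $m$ of agent $i$ is made in stage $l_j$. Let $\pi_j$ be its weight divided by the total weight of the batch. Define

$$V_{i,m}:=1+\sum_j\pi_j\frac{\|\mathbf w_m-\mathbf w_{l_j}\|}{r_{l_j}},\qquad Z_{i,m}:=\min_\nu\Big(\rho_\nu^2+\frac{s^2}{\nu}\Big),\qquad\beta:=\frac{d+1}{d+2},$$

where the $\rho_\nu$ are the distances from the points of this batch to $\mathbf w_m$.

**Lemma 6.** For large $m$, we have $\mathbb E[Z_{i,m}\mid\mathcal F_m]\le Cr_m^2V_{i,m}^{2\beta}$.

**Proof.** Condition on $\mathcal F_m$. Write $V=V_{i,m}$ and $h:=r_mV^\beta$, and let $Y$ be the number of points of the batch within distance $h$ of $\mathbf w_m$.

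Projection onto $\mathcal B$ does not increase distances to $\mathbf w_m$, and $h/r_{l_j}\le V$. The $j$th point is therefore counted in $Y$ with probability at least

$$c\Big(\frac h{r_{l_j}}\Big)^d\Big(1+V+\frac{\|\mathbf w_m-\mathbf w_{l_j}\|}{r_{l_j}}\Big)^{-(d+1)}.$$

We have $(h/r_{l_j})^d=(h/s)^dK_{l_j}^{p-1}$, and the batch has weight at least $K_m^p=(s/r_m)^{d+2}$. Jensen's inequality with the weights $\pi_j$ gives

$$\mathbb EY\ge c\Big(\frac hs\Big)^d\Big(\frac s{r_m}\Big)^{d+2}(2V)^{-(d+1)}=c_1\frac{s^2}{h^2},$$

where the equality uses $r_m^{d+2}V^{d+1}=h^{d+2}$.

If $Y\ge\mathbb EY/2$, the choice $\nu=Y$ shows that $Z_{i,m}\le(1+2/c_1)h^2$. Since $Y$ is a sum of independent indicators, the Chernoff bound shows that the opposite event has probability at most $\exp(-c_1s^2/(8h^2))$. On that event we use $Z_{i,m}\le(2G/\mu)^2+s^2$.

Finally, $h\le r_m^{1-\beta}(r_m+2G/\mu)^\beta$, which tends to zero. The opposite event therefore contributes at most $h^2$ for large $m$. ∎

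The update has the form $\mathbf w_{m+1}=\Pi\big(\mathbf w_m-(\nabla F(\mathbf w_m)/n+\mathbf e_m)/L\big)$, where $\mathbf e_m$ is the error in the vector $\tilde{\mathbf g}_i$ behind the winning proposal.

**Lemma 7.** For large $m$, we have $\mathbb E\|\mathbf e_m\|^2\le CL^2r_m^2\max_i(\mathbb EV_{i,m}^2)^\beta$.

**Proof.** Consider the successful frame of stage $m$. Condition on $\mathcal F_m$ and on the points in all batches with index $m$. This fixes the $\nu_i$ answers selected by agent $i$, while their noise vectors remain independent and centered.

The bias of $\hat{\mathbf g}_i$ has norm at most $L\rho_{\nu_i}\le L\sqrt{Z_{i,m}}$. Its variance is at most $\sigma^2/\nu_i\le n\mu^2Z_{i,m}$. Hence

$$\mathbb E\Big\|\frac1n\sum_i\hat{\mathbf g}_i-\frac1n\nabla F(\mathbf w_m)\Big\|^2\le\frac{L^2+\mu^2}{n}\sum_i\mathbb EZ_{i,m}.$$

Lemma 6 and Jensen's inequality bound the right-hand side as required.

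By Theorem 2, the additional error from RAPS is at most $\delta\lambda^{(m+1)^2}\sum_i\|\hat{\mathbf g}_i\|_1$. All queries lie in $\mathcal B$, so $\mathbb E\|\hat{\mathbf g}_i\|^2\le(1+\kappa)^2G^2+\sigma^2$. The second moment of this error is therefore at most $L^2r_m^2$ for large $m$. ∎

**Proof of Theorem 3.** Let $a_m$ be the supremum of $\mathbb E\|\mathbf w_m-\mathbf z^*\|^2/r_m^2$ over all instances, schedules, delays and losses. It is finite because $\mathbf w_m\in\mathcal B$.

An exact gradient step on $F/n$ with step-size $1/L$ contracts the distance to $\mathbf z^*$ by the factor $1-1/\kappa$. By the triangle inequality and convexity of the square,

$$\|\mathbf w_{m+1}-\mathbf z^*\|^2\le\Big(1-\frac1\kappa\Big)\|\mathbf w_m-\mathbf z^*\|^2+\frac{\kappa}{L^2}\|\mathbf e_m\|^2 .$$

Since $r_{l_j}\ge r_m$, we also have $\mathbb EV_{i,m}^2\le2+8\max_{\underline l(m)\le l\le m}a_l$. Dividing by $r_{m+1}^2$ and applying Lemma 7 gives, for large $m$,

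$$a_{m+1}\le\Big(1-\frac1{2\kappa}\Big)a_m+C_2\Big(1+\max_{\underline l(m)\le l\le m}a_l\Big)^\beta . \tag{5}$$

Because $\beta<1$, the equation $a/(2\kappa)=C_2(1+a)^\beta$ has a unique positive solution $a^*$. Once (5) applies, any bound on $a_0,\dots,a_m$ that is at least $a^*$ also bounds $a_{m+1}$. Thus $(a_m)$ is bounded. Taking upper limits in (5) and using $\underline l(m)\to\infty$, we get $\limsup_m a_m\le a^*$.

The number $a^*$ depends only on $d$ and $\kappa$. For large $k$, the error is therefore at most $(a^*+1)s^2/K_{l(k)}$, and Lemma 5 completes the proof. ∎

## 4. A lower bound for every schedule

Suppose that the agents are partitioned into *teams* of size at least $\omega n$, and that the members of a team have the same wake-up times. Every schedule has this form with $\omega=1/n$. In this section, constants may depend on $\omega$ as well as on $d$ and $\kappa$.

**Theorem 8.** For large $k$ and every schedule,

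$$\mathrm{Err}(k,\tau)\ge\frac{c\,s^2}{N(k)\,(1+\ln\Gamma(k))}.$$

Moreover, fix a schedule, a centralized method, and an infinite set of horizons. Then there is a single instance on which the error of the method is at least the right-hand side for infinitely many of these horizons.

The second statement shows that the obstruction is present in the regime of (1), where the instance is fixed and $k\to\infty$.

The proof assigns each binary digit of the minimizer to one team. Only queries of that team close to the minimizer carry information about the digit, and making such queries requires knowing the earlier digits.

### 4.1 The hard instances

Fix a smooth function $\chi$ on $\mathbb R^d$ that equals $1$ for $\|\mathbf x\|\le1$ and $0$ for $\|\mathbf x\|\ge2$. For $\mathbf v\in\{\pm1\}^d$, put $\varphi_{\mathbf v}(\mathbf x):=\langle\mathbf v,\mathbf x\rangle\chi(\mathbf x)$. Let $C_\chi$ bound the norms of the gradients and Hessians of all the $\varphi_{\mathbf v}$. Define

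$$\bar\mu:=\frac{\mu+L}2,\qquad A:=\max\Big\{4\sqrt d,\ \frac{3C_\chi(\kappa+1)}{\omega(\kappa-1)}\Big\},\qquad b_m:=\frac{\omega G}{2C_\chi\bar\mu}\,2^{-m}.$$

Given digits $\mathbf v_0,\mathbf v_1,\ldots\in\{\pm1\}^d$ and teams $J_0,J_1,\dots$, set

$$\boldsymbol\theta_m:=\sum_{j<m}b_j\mathbf v_j,\qquad\boldsymbol\theta:=\sum_{j\ge0}b_j\mathbf v_j,\qquad\psi_m(\mathbf z):=Ab_m^2\,\varphi_{\mathbf v_m}\Big(\frac{\mathbf z-\boldsymbol\theta_m}{Ab_m}\Big),$$

and

$$f_i(\mathbf z):=\frac{\bar\mu}2\|\mathbf z\|^2-\bar\mu\sum_{m:\,i\in J_m}\frac n{|J_m|}\,\psi_m(\mathbf z). \tag{6}$$

**Lemma 9.** The functions (6) satisfy Assumption 2, and $\mathbf z^*=\boldsymbol\theta$. Moreover,

$$\|\nabla\psi_m(\mathbf z)\|\le C_\chi b_m\,\mathbf 1\{\|\mathbf z-\boldsymbol\theta\|\le3Ab_m\}. \tag{7}$$

**Proof.** We have $\|\boldsymbol\theta-\boldsymbol\theta_m\|\le2\sqrt d\,b_m\le Ab_m/2$. This gives (7) and $\nabla\psi_m(\boldsymbol\theta)=b_m\mathbf v_m$. The series in (6) and its gradient converge uniformly. Therefore

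$$\nabla F(\boldsymbol\theta)=n\bar\mu\Big(\boldsymbol\theta-\sum_mb_m\mathbf v_m\Big)=\mathbf 0,\qquad\|\nabla f_i(\mathbf 0)\|\le\frac{2\bar\mu C_\chi b_0}{\omega}=G.$$

The Hessian of $\psi_m$ has norm at most $C_\chi/A$. It vanishes unless $Ab_m/2\le\|\mathbf z-\boldsymbol\theta\|\le5Ab_m/2$, and each $\mathbf z$ meets this condition for at most three values of $m$. The Hessian of every partial sum in (6) is thus within $3\bar\mu C_\chi/(\omega A)\le(L-\mu)/2$ of $\bar\mu\mathbf I$. Strong convexity and the Lipschitz bound pass to the limit. ∎

For the noise we use the density

$$q(\mathbf x):=\prod_{j=1}^d\frac1a\cos^2\Big(\frac{\pi x_j}{2a}\Big)\quad\text{on }[-a,a]^d,\qquad a:=\frac\sigma{\sqrt d}.$$

This noise is centered and has norm at most $\sigma$. The function $\sqrt q$ is Lipschitz on $\mathbb R^d$. Integrating its derivative along a segment and applying the Cauchy–Schwarz inequality gives

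$$\frac12\int\Big(\sqrt{q(\mathbf x-\mathbf y)}-\sqrt{q(\mathbf x)}\Big)^2d\mathbf x\le\frac12\int\langle\mathbf y,\nabla\sqrt q\rangle^2=\frac{\pi^2d}{8\sigma^2}\|\mathbf y\|^2. \tag{8}$$

### 4.2 Revealing the digits gradually

We need a standard Hellinger-distance argument, whose proof is included in Appendix A.

**Lemma 10.** Let $P$ and $Q$ be laws of $(\Xi,Y_1,\dots,Y_T)$ under which $\Xi$ has the same distribution. Let $\phi_j^P$ and $\phi_j^Q$ be the conditional densities of $Y_j$ given $(\Xi,Y_1,\dots,Y_{j-1})$, and put

$$H_j:=\frac12\int\Big(\sqrt{\phi_j^P}-\sqrt{\phi_j^Q}\Big)^2.$$

If $\mathbb E_Q\sum_jH_j\le1/2200$, then $Q(E)\ge1/2$ implies $P(E)\ge1/4$ for every event $E$.

A *clock* for horizon $k$ is a positive nondecreasing sequence $U(0),\dots,U(k-1)$. It specifies how quickly digits are revealed to the method. Define

$$\Phi_U(u):=\min_i\sum_{t<k:\,U(t)\le u}\tau_i(t)U(t)^{p-1},\qquad I(U):=\int_0^\infty\frac{\Phi_U(u)}{u^{p+1}}\,du .$$

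The integral $I(U)$ will bound the information that the method gathers about digits before they are revealed.

**Proposition 11.** Let $I_0\ge1$.

(a) If a clock satisfies $I(U)\le I_0$ and $U(0)\ge s^2/b_0^2$, then

$$\mathrm{Err}(k,\tau)\ge\frac{c\,s^2}{I_0\,U(k-1)}.$$

(b) Fix $\tau$. Suppose that clocks $U_k$ are given for infinitely many horizons $k$, with $I(U_k)\le I_0$ and $U_k(0)\to\infty$. Then every method has a single instance on which its error is at least $cs^2/(I_0U_k(k-1))$ for infinitely many of these horizons.

**Proof.** Let $\alpha:=c_2/I_0$, where $c_2\le1$ is a small constant chosen below. Put

$$u_m:=\frac{\alpha s^2}{b_m^2}=4^mu_0,\qquad m(t):=\min\{m\ge0:u_m\ge U(t)\}.$$

Since $u_0\le U(0)$, we have $U(t)\le u_{m(t)}\le4U(t)$. For a choice of teams, let

$$W_m:=\sum_{t<k:\,U(t)\le u_m}\tau_i(t)U(t)^{p-1},\qquad i\in J_m.$$

Choose each $J_m$ to minimize this sum, so that $W_m=\Phi_U(u_m)$. Since $\Phi_U$ is nondecreasing, integrating over the intervals $[u_m,4u_m]$ gives

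$$\sum_mu_m^{-p}W_m\le CI_0. \tag{9}$$

This is the only property of the teams that we use.

*Two experiments.* Fix a method and draw the digits independently and uniformly. Under $P$, queries are answered using the functions (6). Under $Q$, queries in slot $t$ are answered using the functions $f_i^{(t)}$ obtained by keeping only the terms $m<m(t)$ in (6). In both cases the noise has density $q$.

The function $\psi_m$ depends only on $\mathbf v_0,\dots,\mathbf v_m$. Under $Q$, the history through slot $t$ is therefore determined by the noise, the method's random seed, and the digits with index below $m(t)$. Given all of these, $\boldsymbol\theta$ is uniform on a cube of side $4b_{m(t)}$. For a query $\mathbf z$ in slot $t$ and any $m\ge m(t)$, it follows that

$$Q\big(\|\mathbf z-\boldsymbol\theta\|\le3Ab_m\big)\le\Big(\frac{6Ab_m}{4b_{m(t)}}\Big)^d\le C\Big(\frac{U(t)}{u_m}\Big)^{p-1}. \tag{10}$$

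*The experiments are close.* The sum of any subset of the numbers $b_m$ is at most twice its largest term. Hence (7) gives, for a query of agent $i$ in slot $t$,

$$\|\nabla f_i(\mathbf z)-\nabla f_i^{(t)}(\mathbf z)\|^2\le C\mu^2\sum_{m\ge m(t):\,i\in J_m}b_m^2\,\mathbf 1\{\|\mathbf z-\boldsymbol\theta\|\le3Ab_m\}.$$

In Lemma 10, let $\Xi$ consist of the digits and the seed, and let the $Y_j$ be the answers in chronological order. Note that $m\ge m(t)$ exactly when $U(t)\le u_m$. Combining the last display with (8), (10) and (9), we obtain

$$\mathbb E_Q\sum_jH_j\le\frac{C\mu^2}{\sigma^2}\sum_m|J_m|\,b_m^2u_m^{1-p}W_m\le C\alpha\sum_mu_m^{-p}W_m\le Cc_2 .$$

Choose $c_2$ so that this is at most $1/2200$.

*Proof of (a).* Let $m^*:=m(k-1)$ and $E_k:=\{\|\hat{\mathbf z}(k)-\boldsymbol\theta\|>b_{m^*}\}$. By the conditional uniformity of $\boldsymbol\theta$, we have $Q(E_k)\ge1-2^{-d}\ge1/2$. Lemma 10 gives $P(E_k)\ge1/4$. The error averaged over the digits is thus at least

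$$\frac{b_{m^*}^2}4\ge\frac{\alpha s^2}{16\,U(k-1)}.$$

*Proof of (b).* For a given horizon, the choice of $J_m$ matters only in a finite window of indices. Indeed, $W_m=0$ for $m<m(0)$ whichever team is chosen. Also $W_m\le kU(k-1)^{p-1}$ always, so all sufficiently large $m$ together contribute at most $1$ to (9). We absorb this into the constant in (9).

Since $U_k(0)\to\infty$, the left end $m(0)$ of the window tends to infinity. Along a subsequence of horizons the windows are disjoint, and one sequence of teams satisfies (9) for all of them.

Along this subsequence, the variables $P(E_k\mid\mathbf v_0,\mathbf v_1,\dots)$ lie in $[0,1]$ and have mean at least $1/4$. By the reverse Fatou lemma, their upper limit is at least $1/4$ for some digit sequence. On the corresponding instance, $E_k$ has probability at least $1/5$ infinitely often, which proves (b). ∎

### 4.3 Choosing the clock

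The obvious clock is $U=N$, but it can pay a constant in $I(U)$ for each of about $\ln k$ digits. We avoid this loss by revealing the early digits slightly ahead of time.

**Proof of Theorem 8.** For $0<x\le k+1$, define

$$\ell(x):=3+\ln\frac{k+1}x,\qquad\Lambda:=\ell(N(k))=3+\ln\Gamma(k),\qquad\Psi(x):=\frac{x\,\ell(x)^2}\Lambda .$$

Then $\Psi(0+)=0$ and $0<\Psi'(x)/\Psi(x)\le1/x$. Take $U(t):=\Psi(N(t))$. This clock satisfies $U(0)\ge\ell(1)\ge\ln k$ and $U(k-1)\le\Lambda N(k)$. By Proposition 11, it suffices to prove that $I(U)\le C$.

We claim that

$$\Phi_U(\Psi(x))\le C\,\Psi(x)^p\,\frac\Lambda{\ell(x)^2}\qquad\text{for }0<x\le N(k). \tag{11}$$

For $x<1$ the left-hand side is zero. For $x\ge1$, the slots $t<k$ with $N(t)\le x$ form an interval $[0,t_x)$, and $N(t_x)\le x+1\le2x$. By (2), some agent $i$ has

$$\sum_{t<t_x}\tau_i(t)N(t)^{p-1}\le(2x)^p .$$

Put $y:=x\,(x/(k+1))^{2/d}$. Then $\ell(y)\le3\ell(x)$ and $ky^{p-1}\le x^p$. As $\Psi$ is increasing and $\ell$ is decreasing,

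$$U(t)\le\frac{9\ell(x)^2}\Lambda\max\{N(t),y\}\qquad\text{for }t<t_x.$$

Summing over the wake-ups of agent $i$ gives

$$\Phi_U(\Psi(x))\le\Big(\frac{9\ell(x)^2}\Lambda\Big)^{p-1}(2^p+1)\,x^p,$$

which is (11).

The substitution $u=\Psi(x)$ now yields

$$\int_0^{\Psi(N(k))}\frac{\Phi_U(u)}{u^{p+1}}\,du\le C\int_0^{N(k)}\frac\Lambda{\ell(x)^2}\,\frac{dx}x=C\Lambda\int_\Lambda^\infty\frac{d\ell}{\ell^2}=C.$$

For $u\ge\Psi(N(k))$ the function $\Phi_U$ is constant. By (11), the rest of the integral is at most $C/\Lambda$. Hence $I(U)\le C$. ∎

Theorems 3 and 8 together prove (3).

## 5. Duty cycles and shifts

We now apply the results to two families of schedules, for which piecewise constant clocks give lower bounds with no logarithmic loss. All upper bounds in this section are attained by LAGP.

The schedules that we construct have two teams, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. We may thus take $\omega=1/3$, and constants again depend only on $d$ and $\kappa$. At any time one team is *on duty* and wakes up in every slot. The other wakes up only in slots divisible by $L_u$.

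### 5.1 Agents that are awake a fixed fraction of the time

**Theorem 12.** Let $0<\eta\le1/2$. Let $\mathcal S_k$ be the set of schedules satisfying Assumption 1(b) in which every agent wakes up at least $\lfloor\eta k\rfloor$ times before slot $k$. For large $k$,

$$c\min\Big\{L_u,\frac{L_u^{\gamma}}\eta\Big\}\frac{s^2}k\;\le\;\max_{\tau\in\mathcal S_k}\mathrm{Err}(k,\tau)\;\le\;C\min\Big\{L_u,\frac{L_u^{\gamma}}\eta\Big\}\frac{s^2}k .$$

Taking $\eta=1/2$ answers the first question in the Introduction. The theorem also shows that the factor $L_u$ in (1) remains optimal in the worst case until $\eta$ exceeds $L_u^{-2/(d+2)}$. This threshold is much larger than the fraction $1/L_u$ guaranteed by Assumption 1.

**Proof.** Put $T:=\lfloor\eta k\rfloor$, and take $k$ large enough that $T\ge L_u$. Let

$$U_1:=\frac T{L_u},\qquad U_2:=\max\Big\{\frac T{L_u^{\gamma}},\frac k{L_u}\Big\}.$$

We must show that the worst-case error is of order $s^2/U_2$.

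The $j$th wake-up of an agent occurs in a slot $t\ge j-1$, where $N(t)\ge c_0j/L_u$ by Lemma 1(c). Therefore

$$N(k)^p\ge p\sum_{j=1}^T\Big(\frac{c_0j}{L_u}\Big)^{p-1}\ge\Big(\frac{c_0}{L_u}\Big)^{p-1}T^p .$$

Together with Lemma 1(c), this gives $N(k)\ge cU_2$. Theorem 3 gives the upper bound.

For the lower bound, put the first team on duty in $[0,T)$ and the second team afterwards. This schedule belongs to $\mathcal S_k$. Use the clock that equals $U_1$ on $[0,T)$ and $U_2$ on $[T,k)$.

The function $\Phi_U$ vanishes below $U_1$. On $[U_1,U_2)$, the second team shows that $\Phi_U\le(2T/L_u)U_1^{p-1}=2U_1^p$. On $[U_2,\infty)$, the first team shows that

$$\Phi_U\le TU_1^{p-1}+\frac{2k}{L_u}U_2^{p-1}\le3U_2^p,$$

since $TU_1^{p-1}=(T/L_u^\gamma)^p$. Hence $I(U)\le5$, and Proposition 11(a) applies for large $k$. ∎

### 5.2 Two teams working in shifts

The *$R$-shift schedule* divides $k=RT$ slots into $R$ shifts of length $T$, with the two teams on duty alternately. Let $R_0$ be the smallest positive integer with $L_u^{\gamma^{R_0-1}}\le2$.

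**Theorem 13.** For large $T$, the $R$-shift schedule satisfies

$$\frac cR\,L_u^{\gamma^{R-1}}\,\frac{s^2}k\;\le\;\mathrm{Err}(k,\tau)\;\le\;CR\,L_u^{\gamma^{R-1}}\,\frac{s^2}k .$$

If $R\ge2R_0$, then $\mathrm{Err}(k,\tau)\le Cs^2/k$.

As $L_u\to\infty$ with $d$ fixed, we have $R_0\sim\ln\ln L_u/\ln(1+2/d)$. By the lower bound, an error of order $s^2/k$ requires $L_u^{\gamma^{R-1}}=O(R)$, and hence $R\ge(1-o(1))R_0$.

For even $R$, all these schedules have the same $L_u$ and asymptotically the same numbers of wake-ups. Their errors differ only because of the order of the wake-ups.

**Proof.** For the lower bound, use the clock that equals $U_j:=TL_u^{-\gamma^{j-1}}$ during shift $j$, and set $U_{R+1}:=\infty$. Note that $T/L_u\le U_j$, and that $TU_{j-1}^{p-1}=U_j^p$ for $j\ge2$. For $u\in[U_j,U_{j+1})$, the team that is off duty in shift $j$ shows that

$$\Phi_U(u)\le\frac{2T}{L_u}U_j^{p-1}+\sum_{j'<j}TU_{j'}^{p-1}\le(j+1)U_j^p .$$

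Hence $I(U)\le\sum_{j=1}^R(j+1)\le2R^2$. Proposition 11(a) gives the bound $cs^2/(R^2U_R)$, as claimed.

For the upper bound, let $t_j:=(j-1)T+\lceil T/2\rceil$ be the middle of shift $j$. Define

$$y_1:=\frac{c_0}{3L_u},\qquad y_{j+1}:=\frac{c_0}3\,y_j^\gamma .$$

We show by induction that $N(t_j)\ge y_jT$. For $j=1$ this follows from Lemma 1(c).

Suppose that it holds for $j<R$. The team on duty in shift $j$ wakes up at least $T/3$ times in $[t_j,jT)$, so its members have

$$D_i(jT)\ge\frac T3(y_jT)^{p-1}\ge Y^p,\qquad Y:=\frac{Ty_j^\gamma}3 .$$

Whenever $N(t)<Y$ during shift $j+1$, the minimum in (2) is attained by the other team, which is now on duty. The calculation in Lemma 1(b) then gives $N(t+1)\ge\min\{Y,N(t)+c_0\}$. Thus $N(t_{j+1})\ge\min\{Y,c_0T/2\}\ge y_{j+1}T$, which completes the induction.

Since $\sum_{j\ge0}\gamma^j=p$, we conclude that

$$N(jT)\ge(c_0/3)^p\,T\,L_u^{-\gamma^{j-1}},\qquad 1\le j\le R .$$

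Taking $j=R$ and applying Theorem 3 proves the upper bound.

Finally, suppose that $R\ge2R_0$. Then $N(R_0T)\ge cT$. By Lemma 1(b), every further pair of shifts increases $N$ by at least a constant times $T$. Hence $N(k)\ge ck$, and Theorem 3 proves the last statement. ∎

**Remark 14.** RASGP gains nothing from these shifts. Take $f_i(\mathbf z)=\mu\|\mathbf z\|^2/2$ and bounded noise with variance $\sigma^2$. The proof of (1) constructs a sequence $\bar{\mathbf w}(t)$ within $O(1/t)$ of every agent's iterate. For these functions it satisfies

$$t\,\bar{\mathbf w}(t+1)=(t-1)\,\bar{\mathbf w}(t)-\frac tn\sum_i\tau_i(t)\alpha_i(t)\boldsymbol\varepsilon_i(t)+O(1/t),$$

where the step-size $\alpha_i(t)$ is at least $L_u/(\mu t)$ after a gap of $L_u$ slots. At least a third of the agents are off duty at any time. Summing over $t$ shows that the error of RASGP is at least $(1/3-o(1))L_us^2/k$ for every fixed $R$.

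**Remark 15.** The factor $L_u^\gamma$ also occurs for one schedule and one instance. Choose even horizons with $k_{j-1}/k_j\to0$, and on $[k_{j-1},k_j)$ follow the two-shift schedule for horizon $k_j$. Every agent wakes up at least $(1/2-o(1))k_j$ times before $k_j$. The altered initial slots add only $o(U_1^p)$ to $\Phi_U$ in the proof of Theorem 13. By Proposition 11(b), every method has an instance with

$$\limsup_j k_j\,\mathbb E\|\hat{\mathbf z}(k_j)-\mathbf z^*\|^2\ge cL_u^\gamma s^2.$$

## 6. Conclusions

We have determined the price of asynchrony for smooth, strongly convex stochastic optimization in fixed dimension. For every schedule it is given by the recursion (2), up to constants and a logarithm of the price itself. A gradient collected ahead of the other agents is worth less than a timely one, and the dimension sets the discount.

Several questions remain. We removed the logarithm in (3) only for the families in Section 5, and we do not know whether it can be removed in general. We have not optimized the dependence of the constants on $d$ and $\kappa$, so our bound improves on (1) only when $L_u$ is large relative to these parameters. We have also not determined the sharp dependence on $n$ when all agents follow different schedules.

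Finally, the hard instances have Lipschitz gradients, as in the setting of (1), but their Hessians vary on arbitrarily small scales. It would be interesting to find the analogue of (2) under higher-order smoothness, particularly when the gaps between wake-ups grow with time.

## Appendix A. Proof of Lemma 10

Work under $Q$, and put

$$X_j:=\sqrt{\phi_j^P(Y_j)/\phi_j^Q(Y_j)}-1,\qquad \bar H:=\mathbb E_Q\sum_jH_j.$$

Given the past, $X_j$ has mean $-H_j$ and second moment at most $2H_j$. In particular, the variables $X_j+H_j$ are martingale differences whose variances sum to at most $2\bar H$.

By the inequalities of Markov and Chebyshev, the three bounds

$$\sum_jH_j\le\frac1{16},\qquad\sum_jX_j^2\le\frac1{16},\qquad\Big|\sum_j(X_j+H_j)\Big|\le\frac18$$

hold together except with probability at most $(16+32+128)\bar H\le0.08$.

When they hold, $|X_j|\le1/4$ for every $j$. Since $\ln(1+x)\ge x-x^2$ in this range,

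$$\sum_j\ln(1+X_j)\ge-\frac18-\frac1{16}-\frac1{16}=-\frac14 .$$

The product $\prod_j(1+X_j)^2$ is the density with respect to $Q$ of the absolutely continuous part of $P$. Therefore

$$P(E)\ge\mathbb E_Q\Big[\mathbf 1_E\prod_j(1+X_j)^2\Big]\ge e^{-1/2}(0.5-0.08)>\frac14 .\qquad∎$$
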